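# Exponential Attenuation in Sequential Blind Extraction of Singularly Mixed Sources With Deterministic Online Selection of the Main Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cascade of Li, Wang, and Zurada extracts sources from a singular mixture and discards one input, the main signal, at each stage. This paper determines how much the best choice of main signals can achieve in the worst case. The extraction order is fixed, and the choice may be any deterministic function of the sensor covariance and the mixing columns of the sources extracted so far. For every such rule, an $n\times n$ mixing matrix of corank $d$ is constructed whose nonzero singular values all equal one, but for which a source awaiting extraction survives with amplitude at most $C\exp(-n/(90(d+1)))$. A rule based on second-order statistics matches this bound up to the constant in the exponent. For $\ln n\ll d\ll n$, the optimal exponent is $(1+o(1))n/(2d)$. For nonsingular mixtures with $h$ further columns known in advance, where $(\ln n)^2\le h\le n/8$, the optimal attenuation is $h^{\Theta(n/h)}$. The lower bounds carry over to deterministic row pivoting with limited look-ahead in Gaussian elimination. They do not hold for randomized rules.

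**Index Terms**—Blind extraction, corank, growth factor, lower bound, online pivoting, singular matrix.

## I. Introduction

Blind extraction recovers independent sources one at a time from their mixtures. It remains possible in ill-conditioned situations where the sources cannot all be separated. The model considered here is

$$x=As, \tag{1}$$

where $s$ has $n$ independent components with zero mean and unit variance, and $A=[a_1,\dots,a_n]$ is an unknown real $n\times n$ matrix of rank $n-d$. The number $d$ is called the corank.

Li, Wang, and Zurada [1] showed that a source can be extracted from (1) exactly when deleting its column lowers the rank; see also [2]. They also proposed a cascade that needs neither prewhitening nor a separate deflation algorithm. Each stage turns one of its inputs, the main signal, into a source. It cancels that source from the other inputs and passes these on. The main signal is exchanged only when extraction fails.

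The guarantee for this cascade concerns ranks. It does not prevent a later source from being carried almost entirely by sensors that have already been discarded. Orthogonal deflation of whitened data [3] has no such defect, because it rotates the signals before reducing their number. The question is whether a better choice of main signals can remove the defect within the cascade of [1].

Choosing a main signal amounts to choosing a pivot in Gaussian elimination, and particular pivoting rules have been studied extensively. Partial pivoting has exponential growth [4], even on orthogonal matrices [5], and so does greedy empirical interpolation [6]. Rank-revealing pivoting on panels of $h$ columns has a block growth bound of the form $(1+\tau h)^{n/h}$, with $\tau$ a fixed parameter [7]. Shah and Urschel [8] analyze several deterministic and randomized strategies and show that a row order with polynomial growth always exists. Such an order depends on the whole matrix, whereas a blind cascade learns the columns one at a time. To our knowledge, no lower bound covering all deterministic rules with this limited information was known.

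This paper gives such bounds, together with matching upper bounds. The logarithm of the least worst-case attenuation is of order $n/(d+1)$, up to an additive constant. Thus no deterministic online rule avoids exponential loss at bounded corank, while a large corank protects the cascade. Throughout, the extraction order is assumed to be fixed by the sources, for instance by their kurtoses as in [9].

Section II defines the model. Section III proves the lower bounds, and Section IV gives the matching selection algorithm. Look-ahead and randomization are treated in Section V. Section VI contains examples and the application to Gaussian elimination, and Section VII concludes.

## II. Sequential Extraction Model

Write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors. For an index set $T$, let $\mathbb R^T$ be the space of vectors supported in $T$. The letters $c,C$ denote positive absolute constants.

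By [1], the source $s_j$ is extractable if and only if $e_j^{\mathsf T}$ lies in the row space of $A$. Let $s_1,\dots,s_m$ be extractable, with $m\le n-d-1$, and let them be extracted in this order.

The inputs $x_j$ of stage $k$ are indexed by a set $T_{k-1}$, starting with $T_0=\{1,\dots,n\}$. With main signal $p=p_k$, the stage computes

$$y_p=x_p+\sum_{j\ne p}c_{pj}x_j,\qquad y_j=x_j+c_{jp}y_p\quad(j\ne p). \tag{2}$$

It succeeds if $y_p$ is a nonzero multiple of $s_k$ and the other outputs do not contain $s_k$. Call $p$ *admissible* if such weights exist. The weights are assumed to be learned exactly.

Put $S_k=\{p_1,\dots,p_k\}$ and $T_k=T_0\setminus S_k$. The signals passed to the next stage have the mixing matrix

$$F_k=A[T_k,\{k+1,\dots,n\}].$$

**Lemma 1:** Suppose that $\operatorname{rank}F_{k-1}=n-d-k+1$. Then $p_k$ is admissible if and only if $\operatorname{rank}F_k=n-d-k$.

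*Proof:* The matrix $[a_k,\dots,a_n]$ has the same rank as its submatrix $F_{k-1}$, so their row spaces agree. Write $F_{k-1}=[a,F']$. Since $s_k$ is extractable, $F'$ has rank $n-d-k$, and $w\mapsto w^{\mathsf T}a$ is a nonzero functional on the left null space of $F'$.

Deleting row $p$ preserves the rank of $F'$ exactly when $w\mapsto w_p$ is also nonzero on this space. This holds exactly when some $w$ satisfies $w^{\mathsf T}F'=0$, $w_p=1$, and $w^{\mathsf T}a\ne0$. Such a vector gives the weights $c_{pj}$, and the weights $c_{jp}$ can then cancel $s_k$. ∎

Let $\sigma_k$ be the smallest nonzero singular value of $F_k$, where $F_0=A$. The *attenuation* of the cascade is

$$\max_{0\le k\le m}\ \sigma_0/\sigma_k .$$

**Definition:** An *$h$-rule* is a deterministic rule that selects an admissible $p_k$ as a function of $AA^{\mathsf T}$ and the columns $a_j$ with $j\le k+h$. Let $L(n,d,h)$ be the infimum, over all $h$-rules, of the worst-case attenuation on $n\times n$ matrices of corank $d$.

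It is assumed that $d+h\le n-2$. A $0$-rule knows the covariance of all signals in the cascade and all weights that solve the stages up to the current one. It may select the main signal after the current source has been found. No limit is placed on its computation.

## III. Attenuation Analysis

For an orthogonal matrix $Q=[q_1,\dots,q_n]$, define

$$A(Q)=\Big[q_{d+1},\dots,q_{n-1},\ \frac{q_n}{\sqrt{d+1}},\dots,\frac{q_n}{\sqrt{d+1}}\Big], \tag{3}$$

where the last column occurs $d+1$ times. This matrix has corank $d$, its nonzero singular values equal one, and its first $m=n-d-1$ sources are extractable. All lower bounds below use only matrices of this form.

Since $AA^{\mathsf T}=I-\sum_{i\le d}q_iq_i^{\mathsf T}$, an $h$-rule selects $p_k$ from $q_1,\dots,q_{d+h+k}$ alone. Hence $Q$ can be built while the rule is running. Linearly independent vectors $f_1,f_2,\dots$ are *presented*, and the $q_i$ are obtained from them by the Gram–Schmidt process. After $f_{d+h+k}$ is presented, the rule *deletes* the sensor $p_k$. Being deterministic, the rule repeats these choices on the completed matrix.

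Let $V_j=\operatorname{span}(f_1,\dots,f_j)$. By Lemma 1, no nonzero vector orthogonal to $V_{d+k}$ is supported in $S_k$. Equivalently,

$$\text{the coordinate restriction } V_{d+k}\to\mathbb R^{S_k}\text{ is onto.} \tag{4}$$

For the span $V$ of the presented vectors and the set $S$ of deleted sensors, put

$$\mu(b)=\min\{|u|:\ u-b\in V,\ u_i=0\text{ for } i\in S\}.$$

A vector $u$ satisfying these constraints is called a *representative* of $b$.

**Lemma 2:** Suppose that $j=d+h+k\le n-2$ vectors have been presented and $k$ sensors deleted. If $\mu(b)\ge K|b|$ for some $b\ne0$, then $Q$ can be completed so that the column of the extractable source $s_{k+h+1}$ in $F_k$ has norm at most $1/K$. In particular, the attenuation is at least $K$.

*Proof:* Let the columns of $Y$ be an orthonormal basis of $V_j^\perp$, and let $Y'$ consist of the rows of $Y$ indexed by $T_k$. By (4), $Y'$ has full column rank. Let $\sigma$ be its smallest singular value.

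The equation $Y^{\mathsf T}u=Y^{\mathsf T}b$ has a solution in $\mathbb R^{T_k}$ of norm at most $|b|/\sigma$. Hence $\sigma\le1/K$. There is therefore a unit vector in $V_j^\perp$ whose restriction to $T_k$ has norm at most $1/K$. Take it as $q_{j+1}$, and complete $Q$ arbitrarily. ∎

The construction follows the representatives of several vectors at once. For an $N\times r$ matrix $B$ whose $r\times r$ minors are all nonzero, define

$$\Phi(B)=\operatorname*{mean}_{|I|=r}\ \ln|\det B_I|,$$

where $B_I$ consists of the rows indexed by $I$. The next lemma provides one vector that increases $\Phi$ for every possible deletion.

**Lemma 3:** Let $r=45$. There is an integer $N_0>r$ with the following property. Let $N>N_0$, and let $B$ be an $N\times r$ matrix with nonzero $r\times r$ minors. Then there is $f\in\mathbb R^N$, with no zero entry, such that for every $p$ the matrix $B'$ with rows

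$$B'_i=B_i-\frac{f_i}{f_p}B_p,\qquad i\ne p, \tag{5}$$

has nonzero $r\times r$ minors and satisfies $\Phi(B')\ge\Phi(B)+0.503$.

*Proof:* Put $\Delta_I=|\det B_I|$. Let $\varphi_i$ be the mean of $\ln\Delta_I$ over the sets $I$ containing $i$, so that the mean of the $\varphi_i$ is $\Phi(B)$. Set

$$w_i=\exp\Big(\frac{N-1}{N}\varphi_i\Big),\qquad f_i=w_i\xi_i,$$

where the $\xi_i$ are independent and uniform on $[-1,1]$.

Let $p\notin I$, and write $I-j+p$ for the set obtained by replacing $j\in I$ with $p$. Expanding the determinant of $[B,f]_{I\cup\{p\}}$ along its last column gives

$$|f_p|\,|\det B'_I|=\Big|\pm f_p\Delta_I+\sum_{j\in I}\pm f_j\Delta_{I-j+p}\Big|=R_{I,p}\,|Z_{I,p}|, \tag{6}$$

where

$$R_{I,p}^2=\sum_{j\in I}w_j^2\Delta_{I-j+p}^2 .$$

Given $\xi_p$, the variable $Z_{I,p}$ is a constant plus a linear combination of the $\xi_j$, $j\in I$, whose coefficient vector has norm one.

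First consider $R_{I,p}$. The inequality of arithmetic and geometric means gives

$$\ln R_{I,p}\ge\frac12\ln r+\frac1r\sum_{j\in I}\big(\ln w_j+\ln\Delta_{I-j+p}\big).$$

Choose $I\not\ni p$ uniformly and then $j\in I$ uniformly. Then $j$ is uniform among the indices other than $p$, and $I-j+p$ is uniform among the sets containing $p$. Therefore

$$\operatorname*{mean}_{I\not\ni p}\ \ln\frac{R_{I,p}}{w_p}\ \ge\ \frac12\ln r+\frac1N\sum_{j\ne p}\varphi_j+\varphi_p-\frac{N-1}N\varphi_p=\frac12\ln r+\Phi(B). \tag{7}$$

The weights $w_i$ were chosen to make this bound independent of $p$.

Next consider $X_p=\operatorname{mean}_{I\not\ni p}\ln|Z_{I,p}|$. By Ball's theorem [10], every hyperplane section of a cube of side one has volume at most $\sqrt2$. Hence $Z_{I,p}$ has conditional density at most $1/\sqrt2$, and

$$E\big[|Z_{I,p}|^{-t}\mid\xi_p\big]\le\frac{2^{t/2}}{1-t},\qquad 0<t<1 .$$

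Let $M=\lfloor(N-1)/r\rfloor$. As in Hoeffding [11], write $X_p$ as the average of $M^{-1}\sum_{l=1}^M\ln|Z_{I_l,p}|$ over all families of $M$ disjoint $r$-sets avoiding $p$. Within a family, the terms are independent given $\xi_p$. Convexity of the exponential gives

$$Ee^{-tMX_p}\le\big(2^{t/2}/(1-t)\big)^M .$$

With $t=1/20$, Markov's inequality yields $P(X_p<-1.4)\le e^{-M/1000}$.

Choose $N_0$ so that $Ne^{-M/1000}<1$ for all $N>N_0$. Then some outcome has $X_p\ge-1.4$ for every $p$, with all $f_i$ and $Z_{I,p}$ nonzero. Since $|f_p|\le w_p$, equations (6) and (7) give

$$\Phi(B')-\Phi(B)\ge\tfrac12\ln45-1.4>0.503. \qquad ∎$$

**Theorem 1:** For every $h$-rule there are a matrix (3) and a stage $k$ such that some extractable source, not yet extracted, has a column of norm at most $C\exp(-n/(90(d+h+1)))$ in $F_k$. Consequently,

$$L(n,d,h)\ge c\,\exp\Big(\frac{n}{90(d+h+1)}\Big).$$

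*Proof:* Put $g=d+h+1$ and $\nu=\lfloor n/g\rfloor$. If $\nu\le N_0$, the assertion holds with $k=0$ and a suitable $C$. Otherwise, form $g$ disjoint groups of $\nu$ sensors. Every presented vector will be supported in one group.

By (4), a group never loses more sensors than it has received vectors, and no sensor outside the groups is deleted. Call a group *closed* when these two numbers agree. Before each presentation, the total number of vectors exceeds the total number of deletions by at most $g-1$. Hence some group is closed.

Attach to each group a matrix $B$, initially with rows $(1,t_i,\dots,t_i^{44})$, where $t_i=i/\nu$. Its columns have norm at most $\sqrt\nu$. For every $i$,

$$\sum_{j\ne i}\ln|t_i-t_j|\ge2\sum_{l=1}^{\nu}\ln(l/\nu)\ge-2\nu .$$

The Vandermonde formula therefore gives $\Phi(B)\ge-C$ initially.

Whenever a vector is required, choose a closed group. Apply Lemma 3 to its current matrix $B$, and present the resulting $f$, extended by zeros. When the rule later deletes a sensor $p$ of this group, replace $B$ by (5). The group is then closed again. Stop as soon as some group has only $N_0$ sensors left. Each group receives at most $\nu-N_0$ vectors, so the total is at most $n-2$.

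In a closed group, (4) and a count of dimensions show that restriction to the deleted sensors is bijective on the span of the group's vectors. This has two consequences. Each new $f$ is independent of its predecessors, because it is nonzero and vanishes on the deleted sensors. Also, the restriction of a representative to a closed group is unique. By (5), the columns of the current $B$, extended by zeros, are representatives of the initial columns.

The group that ends the construction is closed and satisfies

$$\Phi(B)\ge0.503(\nu-N_0)-C .$$

By Hadamard's inequality, some column of $B$ has norm at least $e^{\Phi(B)/45}$. For the corresponding initial column $b$,

$$\frac{\mu(b)}{|b|}\ge\frac{c\,e^{0.503\nu/45}}{\sqrt\nu}\ge c'e^{\nu/90}.$$

Since $\nu\ge n/g-1$, Lemma 2 completes the proof. ∎

The source in Theorem 1 enters the sensors with total power one and in a direction orthogonal to all other sources. Suppose its column in $F_k$ has norm at most $1/K$, and independent white Gaussian noise of variance $\varepsilon^2$ is added to the outputs of stage $k$. The retained signals then carry at most $\frac12\ln(1+K^{-2}\varepsilon^{-2})$ nats about that source per sample. No later processing can restore the lost information.

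For large corank, a different construction gives the correct constant. It is related to the ill-conditioning of random triangular matrices [12] and uses rotation invariance as in [13]. The additional requirement here is that one outcome must work for every deletion order.

**Lemma 4:** Let $r\ge2$ be even, and let $t>0$. On $\nu$ sensors, fix a schedule of at most $\nu-r$ presentations and $k$ deletions. Suppose that, just before the $i$th deletion, presentations outnumber deletions by $\delta_i\ge1$. Let each deleted sensor be any function of the vectors presented earlier. Then linearly independent vectors can be presented so that finally, for some $b\ne0$,

$$\ln\frac{\mu(b)}{|b|}\ \ge\ \sum_{i=1}^k\Big[\frac1{2t}\ln\Big(1+\frac t{\delta_i+r}\Big)-\frac{\ln\nu}{rt}\Big]. \tag{8}$$

*Proof:* Let $B_0$ be a uniformly distributed $\nu\times r$ matrix with orthonormal columns. Let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussian vectors, independent of $B_0$.

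First fix a sequence of distinct sensors to be deleted. At each moment, let $T$ be the set of retained sensors, and put $D=V\cap\mathbb R^T$. Let the columns of $B$ be the shortest representatives of the columns of $B_0$. These are precisely the representatives orthogonal to $D$, so $\mu(B_0v)=|Bv|$ for all $v$.

At a presentation, project the next $\zeta_j$ onto the orthogonal complement of $D+\operatorname{range}B$ in $\mathbb R^T$, and present the result $f$. This complement has dimension $\nu-r-(j-1)\ge1$. Almost surely $f\notin V$. The space $D$ gains $f$, and $B$ is unchanged.

At the deletion of $p$, let $z$ and $z'$ be the projections of $e_p$ onto $D$ and $\operatorname{range}B$. If $z\ne0$, then $D$ becomes $D\cap z^\perp$, and $B$ becomes $B-zB_p/|z|^2$. Indeed, the latter matrix vanishes in row $p$ and is orthogonal to $D\cap z^\perp$. The Gram matrix $B^{\mathsf T}B$ increases by $B_p^{\mathsf T}B_p/|z|^2$. Its determinant is therefore divided by

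$$\beta=\frac{|z|^2}{|z|^2+|z'|^2}.$$

Consider the moment before the $i$th deletion. Apply an orthogonal transformation of $\mathbb R^T$, fixing the deleted coordinates, to $B_0$ and all the $\zeta_j$. It preserves their joint law, commutes with all earlier steps, and leaves $\beta_1,\dots,\beta_{i-1}$ unchanged. Given these values, $D$ and $\operatorname{range}B$ are thus a uniformly distributed pair of orthogonal subspaces of dimensions $\delta_i$ and $r$.

It follows that $z\ne0$ almost surely, and that the $\beta_i$ are independent with laws $\mathrm{Beta}(\delta_i/2,r/2)$. In particular,

$$E\beta_i^{t/2}=\prod_{l=0}^{r/2-1}\frac{\delta_i+2l}{\delta_i+2l+t}\le\Big(1+\frac t{\delta_i+r}\Big)^{-r/2}.$$

Now use the same $B_0,\zeta_1,\zeta_2,\dots$ for all deletion sequences, of which there are at most $\nu^k$. Summing the expectations shows that some outcome satisfies

$$\prod_i\beta_i^{t/2}\le\nu^k\prod_i\Big(1+\frac t{\delta_i+r}\Big)^{-r/2} \tag{9}$$

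for every sequence. Fix this outcome. Each presented vector depends only on earlier deletions, so the construction can be played against the given rule.

At the end, $\det(B^{\mathsf T}B)=\prod_i\beta_i^{-1}$. The largest singular value of $B$ is at least the $2r$th root of this determinant, so (9) gives (8). ∎

**Theorem 2:** Let $g=d+h+1$. For every even $r$ with $2\le r\le n-g$,

$$\ln L(n,d,h)\ \ge\ \Big(1-2\sqrt{\frac{\ln n}{r}}\Big)\,\frac{n-r-g+1}{2(g+r)}. \tag{10}$$

*Proof:* Apply Lemma 4 with $\nu=n$, $k=n-r-g+1$, and $\delta_i=g$. Put $\tau=2\sqrt{(\ln n)/r}$ and $t=\tau(g+r)$. Since $\ln(1+\tau)\ge\tau-\tau^2/2$, each term of (8) equals

$$\frac{\ln(1+\tau)-\tau^2/2}{2\tau(g+r)}\ \ge\ \frac{1-\tau}{2(g+r)}.$$

Exactly $n-r\le n-2$ vectors are presented, so Lemma 2 applies. ∎

## IV. Selection Algorithm

The lower bounds for $h=0$ are matched by a rule that examines only the covariance of the retained signals. It combines greedy row removal [14], [15] with the barrier method of [16].

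For a symmetric matrix $G$ whose eigenvalues $\lambda_i$ all exceed $l>0$, define

$$\psi_l(G)=\sum_i\frac{l}{\lambda_i-l}.$$

*Step 1:* Choose $0<\theta<d+1$. Set $l_0=\sigma_0^2\,\theta/(n+\theta)$ and $k=1$.

*Step 2:* Find $s_k$ with any admissible main signal, and read off its contribution to each input. Set

$$l_k=l_{k-1}\Big/\Big(1+\frac1{d+1-\theta}\Big).$$

*Step 3:* For each $p\in T_{k-1}$, form the covariance of the inputs other than $p$, with $s_k$ cancelled. Select as $p_k$ the first $p$ for which this covariance has $n-d-k$ eigenvalues $\lambda_i>l_k$, and these satisfy $\sum_i l_k/(\lambda_i-l_k)\le\theta$.

*Step 4:* Complete the stage with main signal $p_k$. If $k<m$, increase $k$ and return to Step 2.

**Theorem 3:** For every mixing matrix of corank $d$, Step 3 always finds an admissible main signal. Consequently,

$$L(n,d,0)^2\le\Big(1+\frac n\theta\Big)\Big(1+\frac1{d+1-\theta}\Big)^{n-d-1}. \tag{11}$$

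*Proof:* Let $G_k$ be the restriction of $F_k^{\mathsf T}F_k$ to the row space of $[a_{k+1},\dots,a_n]$. It suffices to prove by induction that $G_k\succ l_kI$ and $\psi_{l_k}(G_k)\le\theta$. Lemma 1 then gives admissibility, and $\sigma_k^2>l_k$ gives (11). The case $k=0$ follows from the choice of $l_0$.

Write $l=l_{k-1}$ and $l'=l_k$. Since $s_k$ is extractable, deleting its column compresses $G_{k-1}$ to a subspace of codimension one. By interlacing, the resulting matrix $G$ satisfies $G\succ lI$ and $\psi_l(G)\le\theta$. Moreover,

$$G=\sum_{p\in T_{k-1}}v_pv_p^{\mathsf T},$$

where the $v_p$ are the shortened rows. Their number exceeds the dimension by $d+1$.

Put $R=(G-l'I)^{-1}$. Lowering the barrier creates the margin

$$\eta=\psi_l(G)-\psi_{l'}(G)=\sum_i\frac{(l-l')\lambda_i}{(\lambda_i-l)(\lambda_i-l')}\ge(l-l')\operatorname{tr}(GR^2).$$

Therefore

$$\sum_p\frac{l'\,v_p^{\mathsf T}R^2v_p}{\eta}\le\frac{l'}{l-l'}=d+1-\theta\le d+1-\psi_{l'}(G)=\sum_p\big(1-v_p^{\mathsf T}Rv_p\big).$$

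Some $p$ thus satisfies $l'v_p^{\mathsf T}R^2v_p\le\eta(1-v_p^{\mathsf T}Rv_p)$. For this $p$, one has $v_p^{\mathsf T}Rv_p<1$, whether or not $v_p=0$. Hence $G-v_pv_p^{\mathsf T}\succ l'I$. The Sherman–Morrison formula gives

$$\psi_{l'}(G-v_pv_p^{\mathsf T})=\psi_{l'}(G)+\frac{l'\,v_p^{\mathsf T}R^2v_p}{1-v_p^{\mathsf T}Rv_p}\le\psi_l(G)\le\theta .$$

The eigenvalues of $G-v_pv_p^{\mathsf T}$ are the nonzero eigenvalues of the covariance in Step 3. ∎

**Corollary 1:** For all $0\le d\le n-2$,

$$\frac n{90(d+1)}-C\ \le\ \ln L(n,d,0)\ \le\ \frac{2n}{d+1}.$$

If $d/\ln n\to\infty$ and $d/n\to0$, then

$$\ln L(n,d,0)=(1+o(1))\,\frac n{2d}.$$

*Proof:* The first assertion follows from Theorem 1 and from (11) with $\theta=(d+1)/2$. For the second, use (10) with an even $r\sim\sqrt{d\ln n}$. For the matching upper bound, use (11) with $\theta=\varepsilon(d+1)$, and let $\varepsilon\to0$ after $n\to\infty$. ∎

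For fixed $\alpha>0$, the corank needed to guarantee attenuation at most $n^\alpha$ with a $0$-rule is therefore $(1+o(1))\,n/(2\alpha\ln n)$.

## V. Look-Ahead and Randomization

Theorems 1 and 2 treat look-ahead and corank alike. This section shows that look-ahead is less useful by a logarithmic factor. The following known facts are needed for the upper bound.

**Lemma 5:** Let $U_1\subset U_2\subset\cdots$ be subspaces of $\mathbb R^N$ with $\dim U_i=i$. There are random index sets $P_1\subset P_2\subset\cdots$, with $P_i$ drawn using only $P_{i-1}$, $U_{i-1}$, and $U_i$, such that the restriction $U_i\to\mathbb R^{P_i}$ is bijective and

$$E|b-\mathcal I_ib|^2\le(i+1)|b|^2\qquad\text{for every } b .$$

Here $\mathcal I_ib$ is the element of $U_i$ that agrees with $b$ on $P_i$.

*Proof:* Let the columns of $Y$ be an orthonormal basis of $U_i$. Give each $i$-set $P$ the probability $(\det Y_P)^2$. Lyons [17, Theorem 6.2] proved that these laws increase stochastically with the subspace. By Strassen's theorem [18], consecutive laws therefore have a coupling with $P_{i-1}\subset P_i$. Draw $P_i$ from its conditional law in this coupling.

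The estimate is the volume sampling calculation of [19]. For $j\notin P$,

$$|(b-\mathcal I_ib)_j|=\frac{|\det[Y,b]_{P\cup\{j\}}|}{|\det Y_P|}.$$

The expectation is thus at most $(i+1)\sum_{|J|=i+1}(\det[Y,b]_J)^2$. By the Cauchy–Binet formula, this is at most $(i+1)|b|^2$. ∎

**Theorem 4:** For sufficiently large $n$ and $(\ln n)^2\le h\le n/8$,

$$c\,\frac{n\ln h}{h}\le\ln L(n,0,h)\le C\,\frac{n\ln h}{h}.$$

*Proof: Lower bound.* Divide the sensors into a first part of size $\nu=\lfloor n/2\rfloor$ and an auxiliary part. Choose an even $r\in[h^{3/4},h^{3/4}+2]$. Present vectors in

$$\lfloor(\nu-r)/h\rfloor\ge n/(5h)$$

rounds. Each round consists of $h$ vectors supported in the first part, followed by $h$ unused coordinate vectors of the auxiliary part. At most $n-2$ vectors are used.

Since $d=0$, condition (4) forces $p_k$ to lie in the same part as $f_k$. The auxiliary vectors fill the look-ahead, so the first $h$ deletions of a round are made before any vector of the next round is seen. On the first part, Lemma 4 therefore applies with $\delta_i=h,h-1,\dots,1$ in each round.

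Take $t=r$, and note that $r^2\ge h\ln n$. Since $\ln(1+x)\ge x/(1+x)$, each round contributes to (8) at least

$$\frac12\sum_{\delta=1}^h\frac1{\delta+2r}-1\ \ge\ \frac12\ln\frac h{2r+1}-1\ \ge\ \frac18\ln h-C .$$

Apply Lemma 2 after the last deletion in the first part.

*Upper bound.* Let $A$ be any nonsingular matrix, and put $W_k=(F_k^{\mathsf T})^{-1}$. Its columns $w_j$, $j>k$, satisfy $w_j^{\mathsf T}F_k=e_j^{\mathsf T}$. Apply Lemma 5 in $\mathbb R^{T_k}$ to

$$U_i=\operatorname{span}(w_{k+1},\dots,w_{k+i}),\qquad i\le\min(h,n-k-1).$$

Suppose that the sensors in $P_i$ are deleted. For $j>k+i$, the vector $w_j-\mathcal I_iw_j$ vanishes on $P_i$ and gives $e_j^{\mathsf T}$ when applied to $F_{k+i}$. These vectors are therefore the columns of $W_{k+i}$. The choices are admissible, and in the Frobenius norm

$$\|W_{k+i}\|_F=\|(I-\mathcal I_i)W_k\|_F .$$

By Lemma 5, some chain of sets satisfies

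$$\sum_i\|W_{k+i}\|_F^2\le(h+1)^2\|W_k\|_F^2 .$$

An $h$-rule can find such a chain at stage $k+1$. Indeed, the test depends only on $W_kW_k^{\mathsf T}=(F_kF_k^{\mathsf T})^{-1}$ and on the vectors $w_j=(F_kF_k^{\mathsf T})^{-1}F_ke_j$ with $j\le k+h$.

Repeating this every $h$ stages gives attenuation at most $\sqrt n\,(h+1)^{\lceil n/h\rceil}$. Finally, $\ln n\le(n/h)\ln h$ in the stated range. ∎

The restriction to deterministic rules cannot be dropped. This is a direct consequence of the known results in Lemma 5.

**Proposition 1:** For every corank there is a randomized rule, with the information of a $0$-rule, whose expected squared attenuation is at most $n^3$ on every mixing matrix.

*Proof:* Let $W=(A^+)^{\mathsf T}=(AA^{\mathsf T})^+A$, where $+$ denotes the pseudoinverse. Apply Lemma 5 to $U_k=\operatorname{span}(We_1,\dots,We_k)$, which is known at stage $k$, and take $S_k=P_k$.

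Let $v$ run through an orthonormal basis of the part of the row space of $A$ orthogonal to $e_1,\dots,e_k$. The vector $u=Wv-\mathcal I_kWv$ is supported in $T_k$ and satisfies $u^{\mathsf T}F_k=v^{\mathsf T}$ on the remaining coordinates. Hence $F_k$ has rank $n-d-k$, and

$$E\sigma_k^{-2}\le\sum_vE|u|^2\le n(k+1)\sigma_0^{-2}.$$

Summing over $0\le k\le n-1$ proves the claim. ∎

No claim of computational efficiency is made for this rule or for the rule in Theorem 4.

## VI. Examples

*Example 1:* Let $0<\varepsilon<1$ and $\gamma=\sqrt{1-\varepsilon^2}$. Consider

$$A=\begin{bmatrix}\varepsilon&\gamma/\sqrt2&\gamma/\sqrt2\\ \gamma/\sqrt2&-\varepsilon/2&-\varepsilon/2\\ \gamma/\sqrt2&-\varepsilon/2&-\varepsilon/2\end{bmatrix}.$$

This matrix has corank one and $\sigma_0=1$. The first sensor is admissible for extracting $s_1$, but choosing it gives $\sigma_1=\varepsilon$. Choosing the second gives $\sigma_1^2=1-\varepsilon^2/2$. Thus a rule that exchanges the main signal only when extraction is impossible has unbounded attenuation already for $n=3$.

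*Example 2:* Bounds (10) and (11) contain no unspecified constants. For $n=10^4$ and $d=h=0$, taking $r=84$ gives $L>3\times10^8$. For $n=10^6$, $d=9999$, and $h=0$, taking $r=1200$ and $\theta=100$ gives $34<\ln L<55$.

*Example 3:* Apply Gaussian elimination to an orthogonal matrix $Q$, with pivot rows $p_1,p_2,\dots$. The Schur complement after $k$ steps is $(F_k^{\mathsf T})^{-1}$, where $F_k$ is formed from $A=Q$. It has an entry of modulus at least $1/(n\sigma_k)$, while the entries of $Q$ have modulus at most one. Nonzero pivots correspond to admissible choices. The proofs of Theorems 1 and 4 therefore give the following result.

**Corollary 2:** Consider any deterministic row pivoting strategy that selects a nonzero $k$th pivot using only the first $k+h$ columns. On some $n\times n$ orthogonal matrix, its growth factor is at least

$$\frac cn\exp\Big(\frac n{90(h+1)}\Big).$$

If $n$ is sufficiently large and $(\ln n)^2\le h\le n/8$, its worst-case growth factor is also at least $h^{cn/h}/n$.

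Exponential growth is thus common to all deterministic strategies that work one column at a time. In the second bound, the large entry appears at a stage divisible by $h$. For panel widths $(\ln n)^2\le h=o(n)$, the block growth bound of [7] is therefore optimal among deterministic panel strategies, up to the constant in the exponent.

## VII. Concluding Remarks

The rank condition of [1] identifies the extractable sources, and the corank governs how well the cascade can preserve them. For a fixed extraction order and deterministic online selection of the main signal, the logarithm of the least worst-case attenuation is of order $n/(d+1)$, up to an additive constant. It is asymptotic to $n/(2d)$ when $\ln n\ll d\ll n$. A covariance-based rule attains both estimates.

The lower bounds concern worst-case matrices. They do not cover randomized selection, extraction orders adapted to the mixing matrix, or rotations between stages. The exact exponential rate for fixed corank remains open. For $d=0$, Theorem 1 and (11) with $\theta=1/n$ place its base between $e^{1/90}$ and $\sqrt2$.
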